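# Compressed Secret Key Agreement in Pairwise Independent Networks

Claude

*Autonomous unpublished manuscript*

### Single-Letter Compression Is Optimal up to a Doubly Logarithmic Factor

**Abstract.** In compressed secret key agreement, users separately compress their sources to a joint entropy of $\alpha$ bits per sample and then extract a key by public discussion. The best key rate $\tilde C_{\rm S}(\alpha)$ is given by a multi-letter formula, and no single-letter formula is known even for two users. This work considers pairwise independent networks with an arbitrary dependent pair of finite random variables on each edge, a class that contains every dependent finite two-user source. A single-letter scheme that compresses each edge on its own is shown to attain the capacity within a factor of $64[12+\log_2\log_2(4\alpha/\tilde C_{\rm S}(\alpha))]$. The factor has no other dependence on the alphabets, the distribution or the number of users. Up to factors of the same form, the multivariate mutual information per bit of such a network is the reciprocal of a minimum spanning tree length, and Han's single-letter exponent with time sharing is optimal for two-sided testing against independence. The restriction on the source cannot simply be dropped: for a family of three-user binary sources, test channels on any fixed number of samples lose an unbounded factor.

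## 1 Introduction

Users who observe correlated sources can turn them into a secret key by talking in public. This was shown for two users by Maurer [13] and by Ahlswede and Csiszár [2], and for many users by Csiszár and Narayan [8]. When every user needs the key and the wiretapper hears only the discussion, the best key rate is the multivariate mutual information (MMI) of the sources [7].

Chan [5] asked how much of this rate survives if the users must first compress their sources, separately, to a prescribed joint entropy. The answer measures how much mutual information can be retained per bit of randomness, so the question also concerns dimension reduction. Chan solved it for networks in which both endpoints of each edge observe the same random variable. The companion problem with rate-limited discussion was later solved for hypergraphical sources [6]. In both solutions the users simply discard part of each edge variable.

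Noise changes the problem. As an illustration, suppose two users observe bits that agree with probability $0.9$. They may keep some of the bits, or quantize the two strings with independent codebooks, or compute majorities of blocks, or parity checks. The first two options are described by test channels that act on a single sample, and the others are not. The question is how much can be gained by looking at many samples together.

With two users and individual rate limits, this question goes back to Han's work on testing against independence [10]. Ahlswede and Csiszár [1] had solved the case in which only one side is compressed. Han gave a single-letter lower bound for the two-sided case, and Westover and O'Sullivan [21] gave a single-letter upper bound in their study of pattern recognition. Pichler, Piantanida and Matz [17] connected these problems to biclustering and proved cardinality bounds. The single-letter optimization has since been studied for binary and Gaussian sources [9], and Pichler [16] has determined the convexified lower bound for the doubly symmetric binary source. The two bounds differ only in their Markov conditions, but no bound on their ratio that is independent of the alphabets appears to be known. Chan [5, Section 6] asked whether a lower bound of Han's type is the best possible. He also asked for a sharper link between the MMI per bit and strong data processing, and for its extension to more users.

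The objective of this work is to answer these questions up to a doubly logarithmic factor, for finite sources that form a pairwise independent network with arbitrary noise on the edges. The main step, Theorem 1, converts any pair of auxiliary variables admitted by the upper bound into separate test channels. With rates larger by a factor $O(\ell)$, the new channels achieve a quarter of the upper bound, apart from an error that is doubly exponentially small in $\ell$ relative to the rates. This gives the approximate characterization of the capacity in Theorem 2. It also gives the corresponding results for Han's problem and for the MMI per bit. Theorem 3 shows that the conclusion fails for general three-user sources. No exact formula is claimed, and it remains open whether the doubly logarithmic factor can be replaced by a constant.

Section 2 states the problem and Section 3 recalls the results that are used. Section 4 derives the single-letter bounds and constructs the test channels. The main results are in Section 5, and Section 6 concludes.

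## 2 Problem Formulation

Logarithms are to base 2, and mutual information is written $I(\cdot\wedge\cdot)$. A finite set $V$ of at least two users observes a memoryless source $Z_V=(Z_i\mid i\in V)$ with finite alphabets. The protocol of [5] has three phases.

**Source compression.** User $i$ computes a finitely valued function $\tilde Z_i$ of $n$ samples $Z_i^n$ and of independent private randomness.

**Public discussion.** The users broadcast messages computed from their compressed sources and the earlier messages. There is no rate limit.

**Key generation.** Every user recovers a common key with vanishing error probability. The key is uniform and independent of the discussion, up to $o(n)$ bits.

**Definition 1.** The *compressed secrecy capacity* $\tilde C_{\rm S}(\alpha)$ is the supremum of the key rates achievable subject to $\limsup_n \frac1nH(\tilde Z_V)\le\alpha$. The *MMI per bit* is $\eta(Z_V):=\sup_{\alpha>0}\tilde C_{\rm S}(\alpha)/\alpha$.

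The MMI is
$$I(Z_V):=\min_{\mathcal P}\frac1{|\mathcal P|-1}\Big[\sum_{C\in\mathcal P}H(Z_C)-H(Z_V)\Big],$$
where $\mathcal P$ ranges over the partitions of $V$ into at least two blocks. By [5, Propositions 1 and 2], $\tilde C_{\rm S}$ is continuous and
$$\tilde C_{\rm S}(\alpha)=\sup\lim_{n\to\infty}\tfrac1nI(\tilde Z_V),\tag{1}$$
with the supremum over the compressions that meet the entropy limit. Only this formula will be needed.

**Definition 2** (cf. [15]). A *pairwise independent network* (PIN) consists of a finite connected loopless multigraph $(V,E)$ and mutually independent pairs $(X_e,Y_e)$, $e\in E$, of finite random variables with $I(X_e\wedge Y_e)>0$. One endpoint of $e$ observes $X_e$ and the other observes $Y_e$.

The PIN model solved in [5] is the noiseless case $X_e=Y_e$. A network with one edge is an arbitrary dependent two-user source.

**Example 1.** Let $J,T_1,\dots,T_N$ be independent and uniform on $\{1,\dots,N\}$, where $N\ge2$. On one edge, user 1 observes the table $T=(T_1,\dots,T_N)$ and user 2 observes $(J,T_J)$. A parallel edge carries an independent copy with the roles exchanged. Without compression, the key rate per bit of joint entropy is $1/(N+1)$.

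Write
$$s^*(X;Y):=\sup_{U-X-Y}\frac{I(U\wedge Y)}{I(U\wedge X)}$$
for the strong data processing constant [3]. It is noted in [5] that $\eta\le\min\{s^*(Z_1;Z_2),s^*(Z_2;Z_1)\}$. Here both constants are at least $1/2$, as seen by taking $U$ to be the user's own index and entry. The example is revisited in Section 5.

## 3 Preliminaries

### 3.1 Two-user case

Fix a finite pair $(X,Y)$. A *separate scheme* is a triple $(Q,U,W)$ with joint law $P_QP_{XY}P_{U|XQ}P_{W|YQ}$. The time-sharing variable $Q$ is countable, and $U,W$ take finitely many values for each value of $Q$. Truncation shows that a finite $Q$ gives the same suprema below. Every separate scheme satisfies
$$I(U\wedge W|Q)=I(U\wedge X|Q)+I(W\wedge Y|Q)-I(U,W\wedge X,Y|Q).\tag{2}$$

A *coupled pair* is a finite pair $(U,W)$ that is only required to satisfy the Markov chains $U-X-Y$ and $X-Y-W$. Its *value* is
$$\Delta(U,W):=I(U\wedge X)+I(W\wedge Y)-I(U,W\wedge X,Y).$$
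The value is at most $\min\{I(U\wedge X),I(W\wedge Y)\}$.

For $a,b>0$, let $F(a,b)$ be the supremum of $\frac1nI(f(X^n)\wedge g(Y^n))$ over all $n$ and all functions $f,g$ with at most $2^{na}$ and $2^{nb}$ values. This is the optimal exponent for testing against independence with two-sided compression [10, 17]. Define
$$\begin{aligned}
\underline F(a,b)&:=\sup\{I(U\wedge W|Q)\mid \text{separate},\ I(U\wedge X|Q)\le a,\ I(W\wedge Y|Q)\le b\},\\
\overline F(a,b)&:=\sup\{\Delta(U,W)\mid \text{coupled},\ I(U\wedge X)\le a,\ I(W\wedge Y)\le b\}.
\end{aligned}$$
The known bounds [10, 17, 21] are $\underline F\le F\le\overline F$. More precisely, for every separate scheme and every $\gamma>0$ there are $n,f,g$ with
$$\begin{gathered}
\tfrac1nH(f(X^n))\le I(U\wedge X|Q)+\gamma,\qquad \tfrac1nH(g(Y^n))\le I(W\wedge Y|Q)+\gamma,\\
\tfrac1nI(f(X^n)\wedge g(Y^n))\ge I(U\wedge W|Q)-\gamma.
\end{gathered}\tag{3}$$

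The corresponding functions for a joint entropy limit are
$$\begin{aligned}
\underline c(\alpha)&:=\sup\{I(U\wedge W|Q)\mid\text{separate},\ I(U,W\wedge X,Y|Q)\le\alpha\},\\
\overline c(\alpha)&:=\sup\{\Delta(U,W)\mid\text{coupled},\ I(U,W\wedge X,Y)\le\alpha\}.
\end{aligned}$$
Both lie in $[0,\alpha]$. All four single-letter functions are nondecreasing, and they are concave by time sharing. For coupled pairs, the time-sharing variable is included in both $U$ and $W$. The cardinality bounds of [17] make them finite-dimensional optimizations. A nonnegative concave function satisfies $f(\Lambda x)\le\Lambda f(x)$ for $\Lambda\ge1$, and this will be used to trade rate for value.

### 3.2 Tree packing

For nonnegative edge weights $w$, let
$$\sigma(w):=\min_{\mathcal P}\frac1{|\mathcal P|-1}\sum_{e\text{ crossing }\mathcal P}w_e .$$
By independence of the edges, the MMI of a PIN is $\sigma(w)$ with $w_e=I(X_e\wedge Y_e)$.

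The theorem of Tutte [20] and Nash-Williams [14] says that $\sigma(w)$ is the largest total weight of a fractional packing of spanning trees within the capacities $w$. Let $\operatorname{mst}(l)$ denote the length of a minimum spanning tree for nonnegative edge lengths $l$. It follows that
$$\sum_e l_ew_e\ge\sigma(w)\operatorname{mst}(l).\tag{4}$$

## 4 Single-Letter Bounds and Test Channels

Let $\underline c_e,\overline c_e$ be the functions of Section 3.1 for the pair $(X_e,Y_e)$. Define
$$\underline C(\alpha):=\sup\sigma\big((\underline c_e(\alpha_e))_{e\in E}\big),\qquad
\overline C(\alpha):=\sup\sigma\big((\overline c_e(\alpha_e))_{e\in E}\big),$$
with the suprema over $\alpha_e\ge0$ such that $\sum_e\alpha_e\le\alpha$. These functions are nondecreasing and concave with values in $[0,\alpha]$, and are therefore continuous. The following extends the two-user bounds to networks.

**Proposition 1.** *For every PIN and every $\alpha\ge0$, $\underline C(\alpha)\le\tilde C_{\rm S}(\alpha)\le\overline C(\alpha)$.*

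*Proof.* For the lower bound, apply (3) on every edge, passing to a common multiple of the block lengths. By (2), the compressed pair on an edge has joint entropy rate at most $I(U,W\wedge X_e,Y_e|Q)+3\gamma$. The compressed pairs are independent across edges. The bound follows from (1), Section 3.2 and continuity.

For the upper bound, fix a compression $\tilde Z_V$. Order the indices $\tau=(e,t)$ with $e\in E$ and $1\le t\le n$ arbitrarily. Let $S_\tau=(X_{e,t},Y_{e,t})$, and let $S_{<\tau}$ collect the earlier samples. The $\tilde Z_i$ are conditionally independent given $Z_V^n$, and the $S_\tau$ are independent. Hence, for every partition $\mathcal P$,
$$\sum_{C\in\mathcal P}H(\tilde Z_C)-H(\tilde Z_V)
=\sum_\tau\Big[\sum_{C\in\mathcal P}I(\tilde Z_C,S_{<\tau}\wedge S_\tau)-I(\tilde Z_V,S_{<\tau}\wedge S_\tau)\Big].\tag{5}$$

Suppose user $i$ observes $X_e$ and user $j$ observes $Y_e$. Put
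$$U_\tau:=(\tilde Z_{V\setminus\{j\}},S_{<\tau}),\qquad W_\tau:=(\tilde Z_{V\setminus\{i\}},S_{<\tau}),\qquad \alpha_\tau:=I(\tilde Z_V,S_{<\tau}\wedge S_\tau).$$
The variable $U_\tau$ is a function of $X_{e,t}$ and of variables independent of $S_\tau$. The same holds for $W_\tau$ with $Y_{e,t}$. Thus $(U_\tau,W_\tau)$ is a coupled pair for $S_\tau$, and $I(U_\tau,W_\tau\wedge S_\tau)=\alpha_\tau$.

A block containing neither $i$ nor $j$ contributes zero to the bracket in (5). The bracket is therefore at most zero if $e$ does not cross $\mathcal P$. If $e$ crosses $\mathcal P$, it is at most $\Delta(U_\tau,W_\tau)\le\overline c_e(\alpha_\tau)$.

Let $\alpha_e$ be the average of $\alpha_{(e,t)}$ over $t$. These numbers do not depend on $\mathcal P$, and
$$\sum_e\alpha_e=\tfrac1nI(\tilde Z_V\wedge Z_V^n)\le\tfrac1nH(\tilde Z_V).$$
Concavity of $\overline c_e$ gives $\frac1nI(\tilde Z_V)\le\overline C\big(\frac1nH(\tilde Z_V)\big)$. Now apply (1). ∎

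On a noiseless edge, $\underline c_e(\alpha)=\overline c_e(\alpha)=\min\{\alpha,H(X_e)\}$, so the bounds coincide for the model solved in [5]. In general, comparing them requires turning a coupled pair into a separate scheme. Running its two marginal channels independently is not enough.

**Example 2.** In the notation of Example 1, let $X=Y=T$ and $U=W=(J,T_J)$. Then $\Delta(U,W)=\log N$. Independent uses of the two channels select the same entry with probability $1/N$, and so share only $(\log N)/N$ bits. Suppose instead that each user runs the channel $N$ times, but only on a fraction $1/N$ of the samples. The individual rates do not increase, and the mutual information is at least $(1-1/e)^2\log N$.

For a general channel no single number of repetitions is right, because different parts of the source are learned at different speeds. Using $2^j$ repetitions on a fraction $2^{-j}$ of the samples, for every $j$, can cost the full rate once per scale. The construction below keeps, at each scale, only a variable that accounts for the dependence between two blocks of repetitions.

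The first lemma describes how the value of a coupled pair falls as information about the source is revealed. For a finite $G$ with $G-(X,Y)-(U,W)$, let
$$\Delta_G:=I(U\wedge X,Y|G)+I(W\wedge X,Y|G)-I(U,W\wedge X,Y|G).$$
For constant $G$ this is $\Delta(U,W)$.

**Lemma 1.** *If $(G,G')-(X,Y)-(U,W)$, then*
$$\begin{aligned}
\Delta_G-\Delta_{(G,G')}&\le\min\{I(U\wedge G'|G),\,I(W\wedge G'|G)\},\\
\Delta_G&\le\min\{I(U\wedge X,Y|G),\,I(W\wedge X,Y|G)\}.
\end{aligned}$$

*Proof.* By the chain rule and the Markov condition, the difference equals
$$I(U\wedge G'|G)+I(W\wedge G'|G)-I(U,W\wedge G'|G).$$
Here, and in the definition of $\Delta_G$, the subtracted term is at least each of the other two. ∎

The second lemma concerns the relaxation of Wyner's common information [22, Section 4.2], [19]. It is the optimality condition of that problem, and has the form of an entropic hypercontractive inequality (cf. [4]).

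**Lemma 2.** *Let $(B,D_1,D_2)$ be finite and $0<\epsilon\le1$. The minimum of*
$$I(D_1\wedge D_2|B,R)+\epsilon\, I(R\wedge D_1,D_2|B)\tag{6}$$
*over finite $R$ is attained. If $R$ attains it, then every finite $S$ with $S-(B,D_1,D_2)-R$ satisfies*
$$I(S\wedge D_1|B)+I(S\wedge D_2|B)\le(1+\epsilon)I(S\wedge D_1,D_2|B)+(1-\epsilon)I(S\wedge R|B).$$

*Proof.* For each value of $B$, the objective is a constant plus the average of a continuous function of the posterior law of $(D_1,D_2)$. Carathéodory's theorem and compactness give a minimizer.

The pair $(R,S)$ is a competitor in (6). Comparing it with $R$ gives
$$I(D_1\wedge D_2|B,R)-I(D_1\wedge D_2|B,R,S)\le\epsilon\, I(S\wedge D_1,D_2|B,R),$$
which is equivalent to
$$I(S\wedge D_1|B,R)+I(S\wedge D_2|B,R)\le(1+\epsilon)I(S\wedge D_1,D_2|B,R).$$
On the left, $I(S\wedge D_i|B,R)\ge I(S\wedge D_i|B)-I(S\wedge R|B)$. On the right, the Markov chain gives $I(S\wedge D_1,D_2|B,R)=I(S\wedge D_1,D_2|B)-I(S\wedge R|B)$. ∎

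The third lemma constructs the test channels of one user, with no reference to the other user's source. Its cost estimate averages over the number of copies that are conditioned on. This device is familiar from correlation rounding [18], and repeated conditional copies also underlie Matúš's inequalities [12].

**Lemma 3.** *Let $(Y,W)$ be finite and let $\ell\ge2$ be an integer. Put $\epsilon:=1/(2^\ell-1)$ and $\beta:=(1+\epsilon)/2$. Let $W_1,W_2,\dots$ be conditionally i.i.d. given $Y$ with law $P_{W|Y}$. There is a sequence of finite random variables $B_1,B_2,\dots$, conditionally independent of $(W_i)_{i\ge1}$ given $Y$, with the following properties. Writing $B^j=(B_1,\dots,B_j)$, with $B^0$ constant,*
$$\sum_{j\ge1}2^{-j}I(B^j\wedge Y)\le6(\ell+1)\,I(W\wedge Y).\tag{7}$$
*Moreover, let $S$ be any finite variable that is conditionally independent of the two sequences given $Y$, and put $\phi_j(S):=2^{-j}I(S\wedge W^{2^j}|B^j)$. Then, for all $j\ge0$,*
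$$\phi_j(S)\le(1+\epsilon)\phi_{j+1}(S)+2^{-j}I(S\wedge B_{j+1}|B^j),\tag{8}$$
$$I(S\wedge B^j,W^{2^j})\le(1-\beta)\sum_{d\ge0}\beta^d\,I(S\wedge B^{j+1+d}).\tag{9}$$

*Proof.* Suppose $B^j$ has been constructed, and put $t=2^j$. Cut $W_1,W_2,\dots$ into consecutive blocks $D_1,D_2,\dots$ of length $t$. Let $R$ be a minimizer in Lemma 2 for $(B^j,D_1,D_2)$, generated from these three variables alone. Draw $B_{j+1}$ afresh from $(Y,B^j)$ with the conditional law $P_{R|YB^j}$. Then $(S,Y,B^j,B_{j+1})$ has the same law as $(S,Y,B^j,R)$.

By Lemma 2,
$$2t\,\phi_j(S)\le(1+\epsilon)I(S\wedge W^{2t}|B^j)+(1-\epsilon)I(S\wedge B_{j+1}|B^j).$$
The chain rule gives $I(S\wedge W^{2t}|B^j)\le I(S\wedge B_{j+1}|B^j)+2t\,\phi_{j+1}(S)$. Substituting proves (8).

Now iterate (8). The remainder $(1+\epsilon)^d\phi_{j+d}(S)$ is at most $2^{-j}\beta^dH(Y)$ and tends to zero. Therefore
$$I(S\wedge B^j,W^{2^j})\le I(S\wedge B^j)+\sum_{d\ge0}\beta^dI(S\wedge B_{j+1+d}|B^{j+d}).$$
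Summation by parts turns this into (9).

To prove (7), put $K=2^\ell-1=1/\epsilon$ and, at stage $j$, let
$$\kappa_j:=I(D_1\wedge D_2,\dots,D_{K+1}|B^j).$$
In (6), compare $R$ with $R_m:=(D_3,\dots,D_{m+2})$ for $0\le m<K$. This gives
$$\epsilon I(R\wedge D_1,D_2|B^j)\le I(D_1\wedge D_2|B^j,R_m)+\epsilon I(R_m\wedge D_1,D_2|B^j).$$
The blocks are exchangeable given $B^j$. By the chain rule, the first terms on the right sum over $m$ to $\kappa_j$. Also,
$$I(R_m\wedge D_1,D_2|B^j)\le I(D_1\wedge R_m|B^j)+I(D_2\wedge D_1,R_m|B^j)\le2\kappa_j .$$
Summing over $m$ and using data processing yields
$$I(B_{j+1}\wedge Y|B^j)\le I(R\wedge D_1,D_2|B^j)\le3\kappa_j.\tag{10}$$

Define
$$r_j(s):=I(W_{s+1}\wedge Y|B^j,W^s)=H(W_{s+1}|B^j,W^s)-H(W|Y).$$
This is nonnegative and nonincreasing in both $j$ and $s$. Hence $\rho_i:=r_i(2^i-1)$ is nonincreasing, and $\rho_0=I(W\wedge Y)$. The blocks are conditionally independent given $(Y,B^j)$, so
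$$\kappa_j=I(D_1\wedge Y|B^j)-I(D_1\wedge Y|B^j,D_2,\dots,D_{K+1})=\sum_{s=0}^{t-1}\big[r_j(s)-r_j(s+Kt)\big].$$
For $s<t$ we have $s+Kt\le2^{j+\ell}-1$, and thus $r_j(s+Kt)\ge\rho_{j+\ell}$. We also have $r_j(s)\le\rho_i$ for $i=\lfloor\log(s+1)\rfloor\le j$, and each $i$ arises from at most $2^i$ values of $s$. Therefore
$$\sum_{j\ge0}2^{-j}\kappa_j\le\sum_{d\ge0}2^{-d}\sum_{i\ge0}(\rho_i-\rho_{i+d+\ell})\le\sum_{d\ge0}2^{-d}(d+\ell)\rho_0=2(\ell+1)\rho_0 .$$
The left side of (7) equals $\sum_{j\ge0}2^{-j}I(B_{j+1}\wedge Y|B^j)$, so (10) completes the proof. ∎

## 5 Main Results

Applying Lemma 3 at both users converts a coupled pair into a separate scheme. Put $\delta_\ell:=2^{-2^{\ell-4}}$.

**Theorem 1.** *Let $(U,W)$ be a coupled pair for a finite source $(X,Y)$, with $a=I(U\wedge X)$ and $b=I(W\wedge Y)$. For every integer $\ell\ge12$ there is a separate scheme $(Q,U',W')$ such that*
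$$I(U'\wedge X|Q)\le6(\ell+1)a,\qquad I(W'\wedge Y|Q)\le6(\ell+1)b,$$
$$\Delta(U,W)\le4\,I(U'\wedge W'|Q)+\delta_\ell\max\{a,b\}.$$

*Proof.* Apply Lemma 3 to $(Y,W)$ to obtain $W_i$, $B_j$ and $\phi_j$. Apply it to $(X,U)$ to obtain $U_i$, $A_j$ and
$$\psi_j(S):=2^{-j}I(S\wedge U^{2^j}|A^j).$$
Generate user 1's new variables from $X$ alone and user 2's from $Y$ alone. Take these two families and the original pair $(U,W)$ to be conditionally independent given $(X,Y)$. Each user's variables may then serve as $S$ in the other user's inequalities (8) and (9).

Let $Q=j$ with probability $2^{-j}$ for $j\ge1$, and set $U'=A^Q$ and $W'=B^Q$. The rate bounds are (7). The mutual information of the scheme is
$$g:=\sum_{j\ge1}2^{-j}I(A^j\wedge B^j)=g_1+g_2,$$
where, by the chain rule,
$$g_1:=\sum_{j\ge0}2^{-j}I(A^{j+1}\wedge B_{j+1}|B^j),\qquad g_2:=\sum_{j\ge0}2^{-j}I(B^j\wedge A_{j+1}|A^j).$$
The errors will be expressed through
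$$\Sigma:=\sum_{j\ge1}2^{-j}I(A^j,U^{2^j}\wedge B^j,W^{2^j}).$$
All series in $j$ converge absolutely, since their terms are $O(2^{-j})$.

*Step 1: revealing the source in stages.* Let $\xi,\xi'$ be uniform on $[0,1)$, independent of each other and of everything else. Put $\nu_j=\lfloor2^j\xi\rfloor$, $\nu_j'=\lfloor2^j\xi'\rfloor$, and
$$G_j:=(A^j,\nu_j,U^{\nu_j}),\qquad G_j':=(B^j,\nu_j',W^{\nu_j'}).$$
Both sequences are finitely valued and *nested*, meaning that the term with index $0$ is constant and each term is a function of the next.

Since $X-Y-W$, the original $W$ has the same joint law with the new variables as a further copy $W_i$. Also, $\nu_j'$ is uniform on $\{0,\dots,2^j-1\}$. The chain rule therefore gives $I(W\wedge S|G_j')=\phi_j(S)$ for each of user 1's variables $S$. In the same way, $I(U\wedge S|G_j)=\psi_j(S)$ for each of user 2's variables $S$, and $I(U\wedge X|G_j)\le2^{-j}H(X)$.

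Reveal $G_1,G_1',G_2,G_2',\dots$ in this order. In Lemma 1, use the term involving $W$ when some $G_j$ is revealed, and the term involving $U$ when some $G_j'$ is revealed. The remaining value satisfies
$$\Delta_{(G_j,G_j')}\le I(U\wedge X,Y|G_j,G_j')\le I(U\wedge X|G_j),$$
and the right side tends to zero. Hence $\Delta(U,W)\le\Theta_1+\Theta_2$, where
$$\Theta_1:=\sum_{j\ge0}\big[\phi_j(G_{j+1})-\phi_j(G_j)\big],\qquad
\Theta_2:=\sum_{j\ge0}\big[\psi_{j+1}(G_{j+1}')-\psi_{j+1}(G_j')\big].$$

*Step 2: removing the repetitions.* Let $(S_j)$ be nested, with $S_j$ a function of $G_j$. Shifting the index and applying (8) gives
$$\begin{aligned}
\sum_{j\ge0}\big[\phi_j(S_{j+1})-\phi_j(S_j)\big]&=\sum_{j\ge0}\big[\phi_j(S_{j+1})-\phi_{j+1}(S_{j+1})\big]\\
&\le\sum_{j\ge0}2^{-j}I(S_{j+1}\wedge B_{j+1}|B^j)+\epsilon\Sigma .
\end{aligned}\tag{11}$$
Here $\phi_{j+1}(S_{j+1})$ was bounded by the term of $\Sigma$ with index $j+1$, using the independence of $\xi$. Similarly, if $(S_j')$ is nested and $S_j'$ is a function of $G_j'$, then
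$$\begin{aligned}
\sum_{j\ge0}\big[\psi_{j+1}(S'_{j+1})-\psi_{j+1}(S'_j)\big]&=\sum_{j\ge0}\big[\psi_j(S'_j)-\psi_{j+1}(S'_j)\big]\\
&\le\sum_{j\ge0}2^{-j}I(S'_j\wedge A_{j+1}|A^j)+\epsilon\Sigma .
\end{aligned}\tag{12}$$
For $S_j=A^j$ the right side of (11) is $g_1+\epsilon\Sigma$. For $S_j'=B^j$ the right side of (12) is $g_2+\epsilon\Sigma$.

Next, enlarge $G_{j+1}$ and $G_j'$ so that they contain all $2^{j+1}$ and all $2^j$ repetitions respectively. The chain rule gives
$$\begin{aligned}
I(G_{j+1}\wedge B_{j+1}|B^j)&\le I(A^{j+1}\wedge B_{j+1}|B^j)+2^{j+1}\big[\psi_{j+1}(B^{j+1})-\psi_{j+1}(B^j)\big],\\
I(G'_j\wedge A_{j+1}|A^j)&\le I(B^j\wedge A_{j+1}|A^j)+2^j\big[\phi_j(A^{j+1})-\phi_j(A^j)\big].
\end{aligned}$$
Use the first line in (11) with $S_j=G_j$, and the second in (12) with $S_j'=G_j'$. The resulting sums of brackets are the two that were just bounded. Thus
$$\Theta_1\le g_1+2(g_2+\epsilon\Sigma)+\epsilon\Sigma,\qquad \Theta_2\le g_2+(g_1+\epsilon\Sigma)+\epsilon\Sigma,$$
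and so
$$\Delta(U,W)\le3g+5\epsilon\Sigma.\tag{13}$$

*Step 3: bounding the error.* Apply (9) first at user 2 and then at user 1. This gives
$$\Sigma\le(1-\beta)^2\sum_{d,d'\ge0}\beta^{d+d'}\sum_{j\ge1}2^{-j}I(A^{j+1+d}\wedge B^{j+1+d'}).$$
Put $m=\min\{d,d'\}$, $k=|d-d'|$ and $\mu=6(\ell+1)\max\{a,b\}$. The inner sum has two bounds. Extending the shorter of the two sequences shows that it is at most $2^{1+m+k}g$. Replacing the longer sequence by the source that generates the shorter one, and using (7), shows that it is at most $2^{1+m}\mu$. Each $(m,k)$ comes from at most two pairs $(d,d')$, so
$$\Sigma\le\frac{4(1-\beta)^2}{1-2\beta^2}\sum_{k\ge0}\beta^k\min\{2^kg,\mu\}\le3\sum_{k\ge0}\beta^k\min\{2^kg,\mu\}.$$

Split the last sum at $L=2^{\ell-4}$. For $\ell\ge12$ we have $\epsilon L\le256/4095$, so $(1+\epsilon)^L\le e^{\epsilon L}<16/15$. The terms with $k<L$ add up to at most
$$\frac{(1+\epsilon)^L-1}{\epsilon}\,g\le\frac g{15\epsilon}.$$
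The terms with $k\ge L$ add up to at most $\beta^L\mu/(1-\beta)\le3\cdot2^{-L}\mu$. Consequently,
$$5\epsilon\Sigma\le g+\frac{270(\ell+1)}{2^\ell-1}\,2^{-L}\max\{a,b\}\le g+\delta_\ell\max\{a,b\}.$$
Together with (13), this proves the theorem. ∎

The error in Theorem 1 is proportional to the rates. It can therefore be summed over the edges of a network without introducing a factor that depends on the number of edges.

**Theorem 2.** *For every PIN of Definition 2, every $\alpha>0$ and every integer $\ell\ge12$,*
$$\underline C(\alpha)\le\tilde C_{\rm S}(\alpha)\le\overline C(\alpha)\le4\,\underline C\big(12(\ell+1)\alpha\big)+\delta_\ell\,\alpha .\tag{14}$$
*In particular,*
$$\overline C(\alpha)\le64\Big[12+\log\log\frac{4\alpha}{\overline C(\alpha)}\Big]\,\underline C(\alpha).\tag{15}$$
*The bound (15) remains true with $\tilde C_{\rm S}(\alpha)$ or $\underline C(\alpha)$ in place of $\overline C(\alpha)$ inside the logarithms.*

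*Proof.* The first two inequalities of (14) are Proposition 1. A coupled pair that is feasible for $\overline c_e(\alpha_e)$ has $a,b\le\alpha_e$. By (2), the scheme of Theorem 1 then has $I(U',W'\wedge X_e,Y_e|Q)\le12(\ell+1)\alpha_e$. Hence
$$\overline c_e(\alpha_e)\le4\,\underline c_e\big(12(\ell+1)\alpha_e\big)+\delta_\ell\alpha_e .$$
The function $\sigma$ is monotone and homogeneous, and $\sigma(w+w')\le\sigma(w)+\sum_ew_e'$ for nonnegative weights. This proves (14).

Let $\lambda=\log\log(4\alpha/\overline C(\alpha))$. Since $0<\overline C(\alpha)\le\alpha$, we have $1\le\lambda<\infty$. Choose $\ell=\max\{12,\,4+\lceil\lambda\rceil\}$. Then $\delta_\ell\alpha\le\overline C(\alpha)/4$ and $\ell+1\le\lambda+12$. By (14) and concavity,
$$\tfrac34\overline C(\alpha)\le48(\lambda+12)\,\underline C(\alpha),$$
which is (15). Replacing $\overline C(\alpha)$ inside the logarithms by a smaller positive number only weakens the bound. ∎

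For example, the two single-letter bounds are within an absolute constant factor of each other whenever $\tilde C_{\rm S}(\alpha)\ge2^{-254}\alpha$. The same argument applies to individual rate limits, and so to Han's problem.

**Corollary 1.** *For every dependent finite pair $(X,Y)$ and all $a,b>0$,*
$$\underline F(a,b)\le F(a,b)\le\overline F(a,b)\le32\Big[12+\log\log\frac{4\max\{a,b\}}{\overline F(a,b)}\Big]\,\underline F(a,b).$$

*Proof.* Theorem 1 and concavity give $\overline F(a,b)\le24(\ell+1)\underline F(a,b)+\delta_\ell\max\{a,b\}$. Choose $\ell$ as in the proof of Theorem 2. ∎

The MMI per bit is governed by two-sided analogues of the strong data processing constant. For an edge $e$, define
$$\underline\eta_e:=\sup_{U-X_e-Y_e-W}\frac{I(U\wedge W)}{I(U,W\wedge X_e,Y_e)},\qquad
\overline\eta_e:=\sup_{\text{coupled }(U,W)}\frac{\Delta(U,W)}{I(U,W\wedge X_e,Y_e)},$$
where the denominators are required to be positive.

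**Corollary 2.** *For a PIN, let $M:=\operatorname{mst}\big((1/\underline\eta_e)_{e\in E}\big)$. Then*
$$\frac1M\le\eta(Z_V)\le\frac1{\operatorname{mst}\big((1/\overline\eta_e)_{e\in E}\big)}\le\frac{64\,[12+\log\log(4M)]}M .$$
*Furthermore, $\overline\eta_e\le\min\{s^*(X_e;Y_e),\,s^*(Y_e;X_e)\}$ for every edge.*

*Proof.* By concavity, $\underline c_e(\alpha)/\alpha$ increases to $\underline\eta_e$ as $\alpha\downarrow0$. Applying (4) with $w_e=\underline c_e(\alpha_e)$ and $l_e=1/\underline\eta_e$ gives $\underline C(\alpha)\le\alpha/M$. Conversely, assign $\alpha_e=\alpha/(M\underline\eta_e)$ to the edges of a minimum spanning tree, and zero to the other edges. This shows that $\underline C(\alpha)/\alpha\to1/M$ as $\alpha\downarrow0$. The same argument applies to $\overline C$ and $\overline\eta_e$. The displayed inequalities now follow from Proposition 1 and from (15) with $\alpha\downarrow0$.

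For the last claim, reveal $Y_e$ in Lemma 1. Since $\Delta_{Y_e}\le I(W\wedge X_e|Y_e)=0$,
$$\Delta(U,W)\le I(U\wedge Y_e)\le s^*(X_e;Y_e)\,I(U,W\wedge X_e,Y_e).$$
The other direction is symmetric. ∎

For noiseless edges all the lengths equal one, which recovers the value $1/(|V|-1)$ of [5, Theorem 2]. For one edge, Corollary 2 is an approximate tensorization statement: blocks of any length improve on the single-sample ratio $\underline\eta_e$ by a factor of at most $O(\log\log(4/\underline\eta_e))$.

**Example 3.** Return to Example 1. For $U-T-(J,T_J)$, independence of the table entries gives
$$I(U\wedge J,T_J)=\frac1N\sum_jI(U\wedge T_j)\le\frac1NI(U\wedge T).$$
Both edges therefore have $\overline\eta_e\le1/N$, and Corollary 2 gives $1/(N+1)\le\eta\le1/N$. The bound from the strong data processing constants of the whole source was at least $1/2$, so it is loose by a factor of order $1/\eta$.

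Finally, consider a general source. For $k\ge1$, let $\underline C^{(k)}(\alpha)$ be the supremum of $\frac1kI(U_V|Q)$ subject to $I(U_V\wedge Z_V^k|Q)\le k\alpha$. Here $Q$ is independent of the source, each $U_i$ is generated separately from $(Z_i^k,Q)$, and $I(U_V|Q)$ is the MMI with all entropies conditioned on $Q$. For $k=1$ this is at least the lower bound of [5, Theorem 3], and for a PIN it is at least $\underline C$.

It was observed in [17] that clustering with more than two sources contains the Körner–Marton problem [11]. The same source shows that Theorem 2 has no analogue for general sources.

**Theorem 3.** *Let $h$ be the binary entropy, and let $0<p<1/2$ satisfy $h(p)\le1/2$. Let $Z_1$ be Bernoulli($p$), let $Z_2$ be an independent uniform bit, and let $Z_3=Z_1\oplus Z_2$. At $\alpha=3h(p)$,*
$$\tilde C_{\rm S}(\alpha)\ge\frac\alpha3,\qquad\text{whereas}\qquad\underline C^{(k)}(\alpha)\le k\,h(p)\,\alpha\quad\text{for every }k.$$
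*For each fixed $k$, the ratio of the two is therefore unbounded as $p\to0$, although $\alpha/\tilde C_{\rm S}(\alpha)\le3$.*

*Proof.* Let $m=\lceil2nh(p)\rceil$. Since $m/n\ge2h(p)>h(p)$, there are binary $m\times n$ matrices $\Gamma$ of full row rank such that $Z_1^n$ can be decoded from $\Gamma Z_1^n$ with vanishing error probability (see [11]). Put $\tilde Z_i=\Gamma Z_i^n$. The individual entropies are $H_1=nh(p)-o(n)$, $m$ and $m$. Every pair, and the triple, has entropy $H_1+m=3nh(p)+o(n)$. The MMI is $\min\{H_1,m/2\}=nh(p)-o(n)$. This proves the first claim.

For the second claim, fix a value of $Q$. The partition $\{\{1\},\{2,3\}\}$ and data processing give
$$I(U_V)\le I(Z_1^k\wedge Z_2^k,U_3)=I(U_3\wedge Z_3^k)-I(U_3\wedge Z_2^k).$$
By Mrs. Gerber's lemma [23], $v\mapsto h(p*h^{-1}(v))$ is convex on $[0,1]$, where $*$ is binary convolution. It lies below its chord, so
$$h(p*q)-h(q)\le h(p)\,[1-h(q)].$$

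Replace the coordinates of $Z_3^k$ by those of $Z_2^k$ one at a time. Let $O_t$ denote the other $k-1$ coordinates when coordinate $t$ is replaced. The bit $Z_{1,t}$ is independent of $(Z_{3,t},O_t,U_3)$. The mutual information with $U_3$ therefore drops at this step by
$$H(Z_{2,t}|O_t,U_3)-H(Z_{3,t}|O_t,U_3)\le h(p)\,I(U_3\wedge Z_{3,t}|O_t)\le h(p)\,I(U_3\wedge Z_3^k).$$
Summing over $t$ gives $I(U_V)\le kh(p)\,I(U_V\wedge Z_V^k)$. Average over $Q$ and divide by $k$. ∎

## 6 Conclusion and Extensions

For finite pairwise independent networks with arbitrary noise, and in particular for two users, the compressed secrecy capacity lies between two single-letter bounds. Their ratio is at most doubly logarithmic in the number of compressed bits spent per key bit. The same factor limits what can be gained by test channels that act on many samples or on several edges jointly. With three users and a parity relation among their sources, the gain is unbounded.

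The numerical constants have not been optimized, and the doubly logarithmic factor has not been shown to be necessary. It arises from two estimates. The rate in Lemma 3 grows like $\log(1/\epsilon)$, and in Step 3 of Theorem 1 the relative error $\epsilon$ accumulates over about $\log(\alpha/\tilde C_{\rm S}(\alpha))$ scales. A version of Lemma 3 with a rate bound independent of $\epsilon$ would give an absolute constant.

For general sources, Theorem 3 shows that a comparable lower bound must include more than separate test channels on a bounded number of samples. It is open whether adding linear codes suffices. The analogous approximation question for secret key agreement with rate-limited discussion is not addressed here.

## References

1. Ahlswede, R., Csiszár, I.: Hypothesis testing with communication constraints. IEEE Trans. Inf. Theory 32(4), 533–542 (1986)
2. Ahlswede, R., Csiszár, I.: Common randomness in information theory and cryptography, Part I: Secret sharing. IEEE Trans. Inf. Theory 39(4), 1121–1132 (1993)
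3. Anantharam, V., Gohari, A., Kamath, S., Nair, C.: On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133 (2013)
4. Beigi, S., Gohari, A.: On the duality of additivity and tensorization. arXiv:1502.00827 (2015)
5. Chan, C.: Compressed secret key agreement: Maximizing multivariate mutual information per bit. arXiv:1706.04295 (2017)
6. Chan, C.: Secret key agreement for hypergraphical sources with limited total discussion. arXiv:1910.01894 (2019)
7. Chan, C., Al-Bashabsheh, A., Ebrahimi, J., Kaced, T., Liu, T.: Multivariate mutual information inspired by secret-key agreement. Proc. IEEE 103(10), 1883–1913 (2015)
8. Csiszár, I., Narayan, P.: Secrecy capacities for multiple terminals. IEEE Trans. Inf. Theory 50(12), 3047–3061 (2004)
9. Dikshtein, M., Ordentlich, O., Shamai, S.: The double-sided information bottleneck function. Entropy 24(9), 1321 (2022)
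10. Han, T.S.: Hypothesis testing with multiterminal data compression. IEEE Trans. Inf. Theory 33(6), 759–772 (1987)
11. Körner, J., Marton, K.: How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory 25(2), 219–221 (1979)
12. Matúš, F.: Infinitely many information inequalities. In: Proc. IEEE ISIT, pp. 41–44 (2007)
13. Maurer, U.M.: Secret key agreement by public discussion from common information. IEEE Trans. Inf. Theory 39(3), 733–742 (1993)
14. Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. 36, 445–450 (1961)
15. Nitinawarat, S., Ye, C., Barg, A., Narayan, P., Reznik, A.: Secret key generation for a pairwise independent network model. IEEE Trans. Inf. Theory 56(12), 6482–6489 (2010)
16. Pichler, G.: Three conjectures on binary channels for the doubly symmetric binary source. arXiv:2609.27991 (2026)
17. Pichler, G., Piantanida, P., Matz, G.: Distributed information-theoretic clustering. Information and Inference 11(1), 137–166 (2022); arXiv:1602.04605
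18. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proc. ACM-SIAM SODA, pp. 373–387 (2012)
19. Sula, E., Gastpar, M.: On Wyner's common information in the Gaussian case. arXiv:1912.07083 (2019)
20. Tutte, W.T.: On the problem of decomposing a graph into n connected factors. J. London Math. Soc. 36, 221–230 (1961)
21. Westover, M.B., O'Sullivan, J.A.: Achievable rates for pattern recognition. IEEE Trans. Inf. Theory 54(1), 299–320 (2008)
22. Wyner, A.D.: The common information of two dependent random variables. IEEE Trans. Inf. Theory 21(2), 163–179 (1975)
23. Wyner, A.D., Ziv, J.: A theorem on the entropy of certain binary sequences and applications, Part I. IEEE Trans. Inf. Theory 19(6), 769–772 (1973)
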